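# Sharp thresholds in the central limit theorem for the $L^p$-deviation of the variance estimator of a smoothed diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion with deterministic, continuous, positive variance is observed through a compactly supported filter of width $\varepsilon$. A function of the variance is estimated by averaging, over a window $h$, a nonlinear function $G$ of the derivative of the observation. Doukhan and León gave a central limit theorem for the $L^p$-deviation of this estimator, assuming $4p$ Gaussian moments of $G$. We determine how far it extends. For a $C^\infty$ filter, it holds for all even, locally square integrable $G$ of polynomial growth and all windows $\varepsilon\ll h\ll1$ if and only if $p\le 9/2$. For $h=\varepsilon^{1/5}$ the condition is $p\le9$. We also find the exact range for local $L^r$ singularities ($r>4/3$, outside a discrete set) and for the usual piecewise polynomial filters. For negative powers $G$, a $C^\infty$ filter and Brownian motion, the limit beyond this range is a stable law.

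**Mathematics Subject Classification.** 60F05, 60G15, 60J60, 62M02.

**Keywords.** Variance estimator, $L^p$-deviation, sojourn time, stable limit.

## 1. Introduction and main results

A recording device usually delivers a local average of a diffusion rather than its path. Berzin, León and Ortega [6] estimate the variance from such a record by applying a function $G$ to its derivative. Their pointwise central limit theorem (CLT) concerns functions $G$ with two Gaussian moments. To build global tests, Doukhan and León [10] study the $L^p$-deviation, and they ask for at least $4p$ moments. We examine how much of this is needed. It turns out that growth of $G$ at infinity and local singularities of $G$ obey different rules.

Here is the framework. Let
$$dX_t=\sigma(t)\,dW_t+b(X_t)\,dt,\qquad t\in[-1,2],\quad X_{-1}=0,$$
where $b$ is Lipschitz and $\sigma$ is continuous and positive, with maximum $\bar\sigma$. The filter $\varphi$ and the kernel $K$ are continuous even probability densities supported in $[-\frac12,\frac12]$. One observes $X^\varepsilon_t=\int\varphi(u)X_{t-\varepsilon u}\,du$. For an even function $G$ and $Z\sim\mathcal N(0,1)$, the estimator of $\alpha(t)=\mathbb EG(\sigma(t)Z)$ is
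$$\widehat\alpha_\varepsilon(t)=\frac1h\int K\Big(\frac{t-u}h\Big)\,G\Big(\frac{\sqrt\varepsilon}{\|\varphi\|_2}\dot X^\varepsilon_u\Big)\,du .$$
A *window* is any $h=h(\varepsilon)$ with $h\to0$ and $h/\varepsilon\to\infty$ as $\varepsilon\to0$.

The law of $X$ is denoted by $\mathbb P^{(b)}$. The symbols $\mathbb P$, $\mathbb E$ and med (a median) refer to $b\equiv0$, so our centerings do not involve the drift. For $p\ge1$ put
$$\beta_\varepsilon=\sqrt{h/\varepsilon}\,(\widehat\alpha_\varepsilon-\mathbb E\widehat\alpha_\varepsilon),\qquad \Lambda_\varepsilon=\|\beta_\varepsilon\|_p^p=\int_0^1|\beta_\varepsilon(t)|^p\,dt,$$
$$D_{p,\varepsilon}=\frac{\Lambda_\varepsilon-\mathbb E\Lambda_\varepsilon}{\sqrt h},\qquad D^*_{p,\varepsilon}=\frac{\Lambda_\varepsilon-\operatorname{med}\Lambda_\varepsilon}{\sqrt h}.$$

Let $\rho=\varphi\star\varphi/\|\varphi\|_2^2$ and $\Gamma=K\star K/\|K\|_2^2$. Let $a_j(t)=\mathbb E[G(\sigma(t)Z)\mathrm{He}_j(Z)]/j!$ be the Hermite coefficients. With $Z_1,Z_2$ independent standard normal variables, set
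$$\Sigma^2(t)=\|K\|_2^2\sum_{j\ge1}(2j)!\,a_{2j}^2(t)\int_{-1}^1\rho^{2j}(z)\,dz,$$
$$\Sigma_p^2=\int_{-1}^1\operatorname{Cov}\Big(\big|\sqrt{1-\Gamma^2(w)}Z_1+\Gamma(w)Z_2\big|^p,|Z_2|^p\Big)dw\int_0^1\Sigma^{2p}(t)\,dt .$$
Theorem 1 of [10] gives the limit $\mathcal N(0,\Sigma_p^2)$ when, for some $m\ge4$, $\mathbb E|G(\sigma(t)Z)|^{pm}<\infty$ and $\varepsilon=o(h^{2-2/m})$.

The sharp conditions depend on the filter. For $H\in[\frac32,\infty]$ consider:

- $(A_H)$: $\int_{1/2-t}^{1/2}\varphi^2\ge ct^{2H}$ for $0<t\le1$. For $H=\infty$ this is no condition.
- $(B_H)$: the weak derivatives $\varphi^{(j)}$, $j<H$, are in $L^2(\mathbb R)$, and $\|\varphi(\cdot+t)-\sum_{j<\kappa}t^j\varphi^{(j)}/j!\|_2=O(t^\kappa)$ as $t\downarrow0$, for every finite $\kappa\le H$.

The filter has *order* $H$ if both hold. Every $C^\infty$ filter has order $\infty$. For integers $m\ge1$, the filter $c_m(1-4x^2)_+^m$ and the B-spline of degree $m$ have order $m+\frac12$. Indeed, they vanish to order exactly $m$ at $\frac12$, and $\varphi^{(m)}$ has bounded variation.

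Define, with $\inf\emptyset=\infty$,
$$\nu(\kappa)=\sum_{j\ge0}(\kappa-j)_+-1,\qquad q_H(r)=\inf\Big\{\frac{r\,\nu(\kappa)}{\kappa-r}:\ r<\kappa\le H,\ \kappa<\infty\Big\}.$$
In particular,
$$q_\infty(r)=\min_{k\in\mathbb N,\ k>r}\frac{r(k-1)(k+2)}{2(k-r)},\qquad q_\infty(2)=9,\qquad q_\infty(3)=20 .$$
Call $r$ *regular* if $r>\frac43$ and $r\ne\frac{k-1}2+\frac1k$ for all integers $k\ge4$. Every integer $r\ge2$ is regular.

Our first result is the exact gain of integrability produced by a time integral.

**Theorem 1.** *Let $V$ be a centered stationary Gaussian process with covariance $\rho$, let $r$ be regular, and let $1\le s<\infty$. Under $(A_H)$, the inequality*
$$\Big\|\int_0^1|G(V_v)|\,dv\Big\|_{L^s(\mathbb P)}\le C\|G\|_{L^r(\mathbb R)}$$
*holds for $s\le q_H(r)$. If $\varphi$ has order $H$, it fails for $s>q_H(r)$.*

**Theorem 2.** *Assume $(A_H)$. Let $r$ be regular and let $s$ be finite with $2\le s\le q_H(r)$. Let $G=G_0+G_1$ be even, with $G_0\in L^r(\mathbb R)$ and $\mathbb E|G_1(\bar\sigma Z)|^s<\infty$. If the window satisfies*
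$$\varepsilon^{1-2/s}=O(h^{1-1/p}),\tag{1}$$
*then $\Sigma_p<\infty$ and $D^*_{p,\varepsilon}\xrightarrow{\mathcal D}\mathcal N(0,\Sigma_p^2)$ under $\mathbb P^{(b)}$. If also $p\le s$, then $D_{p,\varepsilon}$ has the same limit.*

Condition (1) is automatic when $s\ge2p$. Taking $G_0=0$ thus halves the number of moments in Theorem 1 of [10] and removes its restriction on the window, for every filter. For local singularities the gain is larger. Since $q_\infty(r)\sim2r^2$, local integrability of order about $\sqrt p$ replaces order $4p$.

The next result shows that these conditions are sharp.

**Theorem 3.** *Let $\varphi$ have order $H$, let $r<H$ be regular, and put $q=q_H(r)$.*

*(i) If a window violates (1) with $s=q$, there is an even, nonnegative, compactly supported $G\in L^r(\mathbb R)$ with the following property. For no choice of constants $a_\varepsilon$ is $h^{-1/2}(\Lambda_\varepsilon-a_\varepsilon)$ tight under $\mathbb P^{(b)}$ as $\varepsilon\to0$.*

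*(ii) There is an even, nonnegative, compactly supported $G\in L^r(\mathbb R)$ such that $\mathbb E\Lambda_\varepsilon=\infty$ for every $p>q$, every window and all small $\varepsilon$.*

*(iii) Let now $\varphi$ be any filter, $\sigma\equiv1$ and $s\ge2$. Let $h=\varepsilon^\gamma$, with $0<\gamma<1$ and $\gamma(1-1/p)>1-2/s$. Then tightness fails as in (i) for a smooth even $G$ with $\mathbb E|G(Z)|^s<\infty$.*

**Examples.** Let $\mathcal G$ be the class of even, locally square integrable functions that are bounded by a polynomial outside a compact set. Theorems 2 and 3 with $r=2$ give the exact set of $p$ for which $D_{p,\varepsilon}$ is defined and satisfies the CLT for all $G\in\mathcal G$.

| Filter | $q_H(2)$ | For every window | For $h=\lambda\varepsilon^{1/5}$ |
|---|---|---|---|
| Epanechnikov or triangular ($m=1$) | $\infty$ | all $p$ | all $p$ |
| Biweight ($m=2$) | $14$ | $p\le7$ | $p\le14$ |
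| Triweight ($m=3$) | $28/3$ | $p\le14/3$ | $p\le28/3$ |
| $m\ge4$, or $C^\infty$ | $9$ | $p\le9/2$ | $p\le9$ |

The same thresholds appear for homogeneous functions, the main examples of [10], once the degree is negative. Then $\alpha$ is a multiple of a negative power of $\sigma$.

**Theorem 4.** *Let $\varphi$ have order $H$, let $r<H$ be regular, and put $q=q_H(r)$. Let $G(x)=|x|^{-1/r}$ and $b\equiv0$.*

*(i) If $2p<q$, then $D_{p,\varepsilon}$ and $D^*_{p,\varepsilon}$ converge to $\mathcal N(0,\Sigma_p^2)$ for every window.*

*(ii) If $2p>q$, then $D^*_{p,\varepsilon}\xrightarrow{\mathcal D}\mathcal N(0,\Sigma_p^2)$ if and only if $\varepsilon^{1-2/q}=o(h^{1-1/p})$.*

*(iii) If $2p>q$, $H=\infty$, $\sigma\equiv1$ and $h^{1-1/p}=o(\varepsilon^{1-2/q})$, then*
$$\frac{\Lambda_\varepsilon-\operatorname{med}\Lambda_\varepsilon}{h^{1-p/2}\,\varepsilon^{p/2-p/q}}\xrightarrow{\mathcal D}S,$$
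*where $S$ is a nondegenerate stable variable of index $q/p$, totally skewed to the right, with median zero.*

**Remarks.** The exponent has a geometric meaning. With probability of order $\tau^{\nu(\kappa)}$, the path stays within $\tau^\kappa$ of the singularity during some interval of length $\tau$. This contributes $\tau^{1-\kappa/r}$ to the integral of $|V|^{-1/r}$. The different orders of contact $\kappa$ compete. For $r=2$ and a smooth filter, contact of order four dominates, which gives $q=9$.

We do not treat the endpoint exponents for nonregular $r$, nor the case $2p=q$ in Theorem 4.

The closest earlier work is [10], whose Theorem 2 uses $2p$ moments at $h=\lambda\varepsilon^{1/5}$, but for $G$ with bounded second derivative. For independent samples, CLTs for $L^p$-deviations are in [3, 11]. Local times of rough Gaussian processes have all moments; see [7] for their large deviations. Tsirelson [16] treats logarithmic singularities, and Amaba and Kratz [1] study the gain of Malliavin regularity under time integration. To our knowledge, the exponent in Theorem 1 is new.

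Several ideas in the proofs are borrowed. Bounding joint densities through conditional variances is Berman's method [4], and divided differences were used for zeros of smooth processes by Cuzick [9]. Deriving restricted weak type bounds from separated tuples follows Christ [8]. A competition between degenerate critical points governs Berry's twinkling exponents [5], for a different functional. The drift is removed by stable convergence, as in [10].

Section 2 draws the consequence for testing. Section 3 states six lemmas, from which Section 4 deduces the theorems. Section 5 proves the lemmas.

## 2. Consequences for a test of hypothesis

To test $\sigma=\sigma_0$, compute the centerings and $\Sigma_p$ under $\sigma_0$, and reject when $D^*_{p,\varepsilon}>u\Sigma_p$. Under the assumptions of Theorem 2, with $\Sigma_p>0$, the level tends to $\mathbb P(Z>u)$ whatever the drift.

In Theorem 4(iii) the normalization is much larger than $\sqrt h$, and $S$ has a continuous law with median zero. The level then tends to $\frac12$ for every $u$.

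For instance, take $\sigma_0\equiv1$, $b\equiv0$, $G(x)=|x|^{-1/2}$, $p=6$ and $h=\varepsilon^\gamma$. With a $C^\infty$ filter, the asymptotic level is correct for $\gamma<14/15$ and equals $\frac12$ for $\gamma>14/15$. With the Epanechnikov filter it is correct for every $\gamma\in(0,1)$, by Theorem 2 with $r=\frac32$.

## 3. Some facts on the driftless case

Let $b\equiv0$, $n=1/\varepsilon$, $N=h/\varepsilon$ and $f=\varphi/\|\varphi\|_2$. Extend $\sigma$ continuously by constants outside $[-1,2]$. For a Brownian motion $B$ obtained by rescaling $W$,
$$V_v:=\frac{\sqrt\varepsilon}{\|\varphi\|_2}\dot X^\varepsilon_{\varepsilon v}=\int f(v-u)\sigma(\varepsilon u)\,dB_u .$$
For integers $i$ define
$$\xi_i=\xi_i(G)=\int_i^{i+1}|G(V_v)|\,dv,\qquad \zeta_i(t)=\int_i^{i+1}K\Big(\frac{t-\varepsilon v}h\Big)G(V_v)\,dv,$$
and put $\|G\|_*=\sup_{i,\varepsilon}\|\xi_i(G)\|_{L^2(\mathbb P)}$. We often drop the index $\varepsilon$. Constants $c,C$ never depend on $i$ or $\varepsilon$.

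We have $\beta(t)=N^{-1/2}\sum_i(\zeta_i(t)-\mathbb E\zeta_i(t))$, with at most $N+2$ nonzero terms, and $|\zeta_i(t)|\le C\xi_i$. Block $i$ depends only on the increments of $B$ in $[i-\frac12,i+\frac32]$, so the blocks are 1-dependent. The inequalities of Rosenthal and of von Bahr–Esseen [15] therefore apply, after separating even and odd indices.

Truncation at a level $z$ gives
$$\beta=\beta^z-e^z+N^{-1/2}\sum_i\zeta_i1_{\{\xi_i>z\}},$$
where $\beta^z$ is $N^{-1/2}\sum_i\zeta_i1_{\{\xi_i\le z\}}$ minus its mean, and $e^z=N^{-1/2}\sum_i\mathbb E\zeta_i1_{\{\xi_i>z\}}$. By the Rosenthal and Cauchy–Schwarz inequalities,
$$\mathbb E|\beta^z(t)|^{2p}\le C\|G\|_*^{2p}+CN^{1-p}\sup_i\mathbb E\xi_i^{2p}1_{\{\xi_i\le z\}},\tag{2}$$
$$|e^z(t)|\le C\|G\|_*\big(N\sup_i\mathbb P(\xi_i>z)\big)^{1/2}.\tag{3}$$
For small $\varepsilon$, the values of these processes at $t$ depend only on the increments of $W$ in $[t-h,t+h]$. Any process $U$ with this property satisfies
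$$\operatorname{Var}\int_0^1U(t)\,dt\le4h\sup_t\mathbb EU(t)^2.\tag{4}$$

The first three lemmas concern a single block. Put
$$m_j=\min(j,H),\qquad Q_k=1+\sum_{j=1}^{k-1}m_j,\qquad r_k=Q_k/k .$$
Since $r_k$ is the average of $1,m_1,\dots,m_{k-1}$, the sequence $(r_k)_{k\ge2}$ increases strictly to $H$. Also $r_3\le\frac43$.

**Lemma 1.** *Assume $(A_H)$ and let $k\ge3$. Let $v_1<\dots<v_k$ lie in an interval of length 2, with gaps $g_j=v_{j+1}-v_j$. Then $(V_{v_1},\dots,V_{v_k})$ has a density bounded by*
$$C\prod_{j=1}^{k-1}g_j^{-(m_j+m_{k-j})/2}.\tag{5}$$
*For every Borel set $A$ and every $\lambda>0$,*
$$\mathbb P(\xi_i(1_A)>\lambda)\le C|A|^k\lambda^{-Q_k}.\tag{6}$$

**Lemma 2.** *Assume $(A_H)$, let $r<H$ be regular and put $q=q_H(r)$. Then $q>3$ and*
$$\|\xi_i(G)\|_{L^q(\mathbb P)}\le C\|G\|_r,\qquad \mathbb P\big(\xi_i(|\cdot|^{-1/r})>z\big)\le Cz^{-q}.$$
*If $k\ge3$ is defined by $r_k<r\le r_{k+1}$ and $\kappa=m_k$, then*
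$$k\kappa-Q_k=\nu(\kappa)=q(\kappa/r-1)>0.\tag{7}$$

**Lemma 3.** *Assume in addition $(B_H)$. For every $z\ge z_0$ there is $y\in(0,1)$ such that $G^{[z]}=y^{-1/r}1_{[-y,y]}$ satisfies*
$$\mathbb P(\xi_i(G^{[z]})>z)\ge cz^{-q}\qquad\text{for all }i,\varepsilon .$$

Note that $\|G^{[z]}\|_r=2^{1/r}$ and $G^{[z]}(x)\le|x|^{-1/r}$.

The next two lemmas pass from blocks to $\Lambda$. The critical size of a block is
$$x_\varepsilon=\sqrt N\,h^{-1/(2p)},\qquad\text{for which}\qquad nx_\varepsilon^{-s}=\big(\varepsilon^{1-2/s}/h^{1-1/p}\big)^{s/2}.\tag{8}$$
Define
$$\ell_\varepsilon(G)=n\sup_i\mathbb E\big[(\xi_i/x_\varepsilon)^{2p}\wedge1\big],\qquad \ell'_\varepsilon(G)=n\sup_i\mathbb E\big[(\xi_i/x_\varepsilon)^{2p}\wedge(\xi_i/x_\varepsilon)^p\big].$$

**Lemma 4.** *Let $G$ be even and let $F_j$ be even, bounded and continuous. Suppose that $\|G-F_j\|_*\to0$, that for each $t$ the Hermite coefficients of $F_j(\sigma(t)\,\cdot)$ converge to those of $G(\sigma(t)\,\cdot)$, and that*
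$$\lim_{j\to\infty}\limsup_{\varepsilon\to0}\ell_\varepsilon(G-F_j)=0.$$
*Then $\Sigma_p<\infty$ and $D^*_{p,\varepsilon}\xrightarrow{\mathcal D}\mathcal N(0,\Sigma_p^2)$ under every $\mathbb P^{(b)}$. If the last condition holds for $\ell'_\varepsilon$, the conclusion also holds for $D_{p,\varepsilon}$.*

**Lemma 5.** *Let $G\ge0$, $\|G\|_*<\infty$ and $0<\mu\le1$. Suppose that, along a sequence $\varepsilon\to0$, levels $z=z(\varepsilon)$ satisfy $z/\sqrt N\to\infty$ and $n\inf_i\mathbb P(\xi_i>z)\ge\mu$. Along this sequence,*
$$\liminf\,\mathbb P\Big(D^*_{p,\varepsilon}\ge\Big(\frac z{4x_\varepsilon}\Big)^p\Big)\ge\frac\mu{200}.$$

The stable limit requires an exact tail.

**Lemma 6.** *Let $\varphi\in C^\infty$, $\sigma\equiv1$, $r$ regular and $q=q_\infty(r)$. There is $c_r\in(0,\infty)$ such that, for $L=1,2$,*
$$\lim_{z\to\infty}z^q\,\mathbb P\Big(\int_0^L|V_v|^{-1/r}dv>z\Big)=c_rL .$$

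## 4. Proofs of the theorems

### 4.1. Proof of Theorem 1

We argue for $\xi_i(G)$ with general $\sigma$. The theorem is the case $\sigma\equiv1$.

For $r<H$ the inequality is in Lemma 2. For $r\ge H$, use the continuous embedding $L^r\subset L^{r'}+L^\infty$ with regular $r'\uparrow H$, and note that $q_H(r')\ge r'\nu(r')/(H-r')\to\infty$.

For the converse, let $G=\sum_jj^{-2}G^{[2^j]}$, summed over all large $j$. This function is even, nonnegative, compactly supported and in $L^r$. By Lemma 3,
$$\mathbb E\xi_i(G)^s\ge\sup_j c\,j^{-2s}2^{j(s-q)}=\infty\qquad\text{for all }s>q=q_H(r).\tag{9}$$
∎

### 4.2. Proof of Theorem 2

Replacing $s$ by $\min(s,2p)$ preserves all assumptions, so let $s\le2p$. By symmetrization we may take $G_0$ and $G_1$ even. Approximate them by even continuous functions of compact support, in $L^r(\mathbb R)$ and in $L^s(\mathcal N(0,\bar\sigma^2))$ respectively. Let $F_j$ be the sum of the two approximations.

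The density of $V_v$ is at most a constant times that of $\bar\sigma Z$. Section 4.1 and Jensen's inequality thus give
$$\delta_j:=\sup_{i,\varepsilon}\mathbb E\,\xi_i(G-F_j)^s\to0.$$
In particular $\|G-F_j\|_*\to0$. The Hermite coefficients converge by Hölder's inequality.

Finally, $\ell_\varepsilon(G-F_j)\le nx_\varepsilon^{-s}\delta_j$, and the same bound holds for $\ell'_\varepsilon$ when $p\le s$. By (1) and (8), $nx_\varepsilon^{-s}$ is bounded. Lemma 4 applies. ∎

### 4.3. Proof of Theorem 3

By Girsanov's theorem $\mathbb P^{(b)}$ and $\mathbb P$ are equivalent, so tightness means the same under both. Tightness for some centering implies tightness for the median centering. It is therefore enough to consider $D^*_{p,\varepsilon}$ under $\mathbb P$.

(i) By (8), there are $\varepsilon_j\to0$ with $\varepsilon_j^{-1}x_{\varepsilon_j}^{-q}\ge(j2^j)^q$ and $x_{\varepsilon_j}\ge z_0$. Put $z_j=jx_{\varepsilon_j}$ and
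$$G=\sum_{j\ge1}2^{-j}G^{[2^jz_j]}.$$
Then $G\in L^r$, so $\|G\|_*<\infty$. Lemma 3 gives $\mathbb P(\xi_i(G)>z_j)\ge c(2^jz_j)^{-q}\ge c\varepsilon_j$. By Lemma 5, $\liminf_j\mathbb P(D^*_{p,\varepsilon_j}\ge(j/4)^p)>0$.

(ii) Take $G$ from (9). For large $N$ and each $t$, some block satisfies $\zeta_i(t)\ge c\xi_i$. The other blocks are nonnegative and $\mathbb E\widehat\alpha_\varepsilon(t)<\infty$. Hence $\mathbb E|\beta(t)|^p=\infty$ for every $t$.

(iii) Choose $s<s'<s''$ with $\gamma(1-1/p)>1-2/s''$, and let $G(x)=\exp(x^2/(2s'))$. Then $\mathbb EG(Z)^s<\infty$, so $\|G\|_*<\infty$.

If $\bar V$ is the average of $V$ on $[i,i+\tau]$, convexity gives $\xi_i\ge\tau G(\bar V)$. Since $\operatorname{Var}\bar V\to1$ as $\tau\to0$, a small fixed $\tau$ yields $\mathbb P(\xi_i>z)\ge z^{-s''}$ for large $z$. Apply Lemma 5 with $z=n^{1/s''}$ and $\mu=1$. By (8), $z/x_\varepsilon\to\infty$, so $D^*_{p,\varepsilon}$ is not tight. ∎

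### 4.4. Proof of Theorem 4

(i) We have $G\in L^{r'}+L^\infty$ for regular $r'<r$. By (7), $q_H(r')>2p$ when $r'$ is close to $r$. Apply Theorem 2 with $s=2p$.

(ii) Let $F_j=G\wedge j$. Then $G-F_j\to0$ in $L^{r'}$ for regular $r'<r$, which gives the first two assumptions of Lemma 4. Since $q<2p$, the tail bound of Lemma 2 gives
$$\ell_\varepsilon(G-F_j)\le\ell_\varepsilon(G)\le Cnx_\varepsilon^{-q}.$$
With (8), this proves sufficiency.

Conversely, suppose that $nx_\varepsilon^{-q}\ge c$ along a sequence. Lemmas 3 and 5 with $z=Ax_\varepsilon$ give
$$\liminf\mathbb P\big(D^*_{p,\varepsilon}\ge(A/4)^p\big)\ge c'A^{-q}$$
for all large $A$. No normal limit has such a tail.

(iii) Put $z_n=n^{1/q}$ and $d=h(z_n/\sqrt N)^p$. This $d$ is the normalization in the statement, and the assumption on $h$ says that $d/\sqrt h\to\infty$.

*Large blocks are isolated.* For $u,v\ge0$,
$$(u+v-z)_+-(u-z)_+-(v-z)_+\ge z1_{\{u>z,\,v>z\}}.$$
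Take $u=\xi_0$ and $v=\xi_1$. By Lemma 6 the left side has expectation $o(z^{1-q})$, so
$$\mathbb P(\xi_0>z,\ \xi_1>z)=o(z^{-q}).\tag{10}$$
The sequence $(\xi_i)$ is stationary and 1-dependent, and (10) gives Leadbetter's condition $D'$. By the Poisson convergence theorem [13, Sect. 5.7], the points $(\varepsilon i,\xi_i/z_n)$ converge to a Poisson process with intensity $dt\otimes c_rq\,u^{-q-1}du$.

*Small blocks.* Fix $\delta>0$ and put $\theta=\beta^{\delta z_n}-e^{\delta z_n}$. By (2), (3) and Lemma 2, for small $\varepsilon$,
$$\mathbb E|\theta(t)|^{2p}\le C(1+\delta^{2p-q}d^2/h).\tag{11}$$
By (4), $\limsup d^{-2}\operatorname{Var}\|\theta\|_p^p\le C\delta^{2p-q}$.

*Large blocks.* Call $i$ large if $\varepsilon i\in[-h,1+h]$ and $\xi_i>\delta z_n$. By (10) and 1-dependence, with probability tending to one the corresponding points $\varepsilon i$ are more than $2h$ from each other and from $0$ and $1$. Then $\beta=\theta+N^{-1/2}\zeta_i$ on $J_i=[\varepsilon i-h,\varepsilon i+h]$ for each large $i$, and $\beta=\theta$ elsewhere. Uniform continuity of $K$ gives
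$$\int_{J_i}|N^{-1/2}\zeta_i(t)|^p\,dt=d\,(\xi_i/z_n)^p\big(\|K\|_p^p+o(1)\big).$$

We claim that the integrals of $|\theta|^p$ over these $J_i$ sum to $o_{\mathbb P}(d)$. Let $\theta_i$ be $\theta$ without the terms of indices $i-1,i,i+1$. It is independent of $\xi_i$ and satisfies (11). Hence
$$\mathbb E\sum_{i\text{ large}}\int_{J_i}|\theta_i|^p\le C_\delta\,h(1+d/\sqrt h)=o(d).$$
For large $i$, the omitted terms are bounded by $CN^{-1/2}(1+\xi_{i-1}+\xi_{i+1})$. By (10), this is $o_{\mathbb P}(z_n/\sqrt N)$ uniformly over large $i$. The claim follows.

Minkowski's inequality now yields
$$\frac{\Lambda-\mathbb E\|\theta\|_p^p}d=\|K\|_p^p\sum_{i\text{ large}}\Big(\frac{\xi_i}{z_n}\Big)^p+\frac{\|\theta\|_p^p-\mathbb E\|\theta\|_p^p}d+o_{\mathbb P}(1).$$
The first term converges to a compound Poisson law. As $\delta\to0$, suitable translates of these laws converge to the stable law whose Lévy measure has tail $c_r\|K\|_p^q\,u^{-q/p}$ on $(0,\infty)$. The limiting variance of the second term tends to zero with $\delta$. The stable law has a unique median, so centering at medians gives the result. ∎

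## 5. Proofs of the lemmas of Section 3

### 5.1. Proof of Lemma 1

The conditional variance of $V_{v_{j+1}}$ given $V_{v_1},\dots,V_{v_j}$ is at least $(\min\sigma)^2\inf\|F\|_2^2$. The infimum is over functions
$$F(u)=f(v_{j+1}-u)+\sum_{l\le j}c_lf(v_l-u).$$
By translation, assume that the $v_l$ lie in $[0,2]$. We bound $\|F\|_2$ in two ways.

Since $\int f\ne0$, convolution with $f$ is invertible on polynomials of degree at most $j$. So there is a polynomial $R$, with uniformly bounded coefficients, such that $(f\star R)(v)=\prod_{l\le j}(v-v_l)$. Then
$$\int FR=\prod_{l\le j}(v_{j+1}-v_l)\ge g_j^j.$$
As $F$ is supported in $[-\frac12,\frac52]$, this gives $\|F\|_2\ge cg_j^j$.

For $u>v_j+\frac12$ we have $F(u)=f(v_{j+1}-u)$. If $H<\infty$, condition $(A_H)$ gives $\|F\|_2\ge cg_j^H$.

The square root of the covariance determinant is the product of the successive conditional standard deviations. It is therefore at least $c\prod_jg_j^{m_j}$. Since $f$ is even, conditioning in reverse order gives the bound $c\prod_jg_j^{m_{k-j}}$. The geometric mean of the two bounds proves (5).

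Let $\mathcal E=\{v\in[i,i+1]:V_v\in A\}$. Suppose that $|\mathcal E|>\lambda$. Choosing points one at a time shows that the tuples in $\mathcal E^k$ with mutual distances at least $\lambda/(4k)$ have measure at least $(\lambda/2)^k$. Taking expectations and using (5),
$$(\lambda/2)^k\,\mathbb P(|\mathcal E|>\lambda)\le C|A|^k\prod_{j=1}^{k-1}\int_{\lambda/(4k)}^\infty g^{-(m_j+m_{k-j})/2}\,dg .$$
Because $k\ge3$, each $(m_j+m_{k-j})/2$ exceeds 1. The right side is thus a constant times $|A|^k\lambda^{k-Q_k}$, which proves (6). ∎

### 5.2. Proof of Lemma 2

By (6), the positive operator $G\mapsto\int_i^{i+1}G(V_v)\,dv$ has restricted weak type $(r_j,Q_j)$ for every $j\ge3$.

If $r<r_{k+1}$, put $l=k+1$. If $r=r_{k+1}$, regularity forces $k>H$, and we put $l=k+2$. In both cases $r_k<r<r_l$. Define $\tilde q$ by requiring $(1/r,1/\tilde q)$ to lie on the segment joining $(1/r_k,1/Q_k)$ and $(1/r_l,1/Q_l)$. Then $\tilde q>\max(3,r)$.

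The off-diagonal Marcinkiewicz theorem [12, Th. 1.4.19] applies to two restricted weak types with distinct source exponents and distinct target exponents. It gives boundedness $L^{r,u}\to L^{\tilde q,u}$, for $1\le u\le\infty$, at interior points of the segment. Monotone convergence extends the bound from simple functions to all nonnegative ones. The choices $u=r$ and $u=\infty$ give the two inequalities of the lemma, with exponent $\tilde q$.

It remains to identify $\tilde q$. For every finite $\kappa'\le H$ and every $j$,
$$j\kappa'-Q_j=\sum_{a=0}^{j-1}(\kappa'-m_a)-1\le\nu(\kappa').$$
Equality holds when $\kappa'=m_k$ and $j\in\{k,l\}$. Divide by $Q_j$ and interpolate between $j=k$ and $j=l$. This gives $\kappa'/r-1\le\nu(\kappa')/\tilde q$, with equality at $\kappa'=m_k$. Since $\nu(m_k)>0$, we obtain $\tilde q=q_H(r)$ and (7). ∎

### 5.3. Proof of Lemma 3

Take $k,\kappa$ from (7), and consider $I=[v_0,v_0+\tau]$ with $\tau$ small. For integers $0\le j<\kappa$ let
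$$U_j=\int f^{(j)}(v_0-u)\sigma(\varepsilon u)\,dB_u.$$
The $f^{(j)}$ are linearly independent, as their Fourier transforms show. So the eigenvalues of the covariance of $U$ are bounded above and away from zero. The event $\Omega=\{|U_j|\le\tau^{\kappa-j}\text{ for all }j<\kappa\}$ therefore has probability at least $c\tau^{\nu(\kappa)+1}$.

By $(B_H)$, for $0\le t\le\tau$,
$$V_{v_0+t}=\sum_{j<\kappa}U_jt^j/j!+R_t,\qquad\mathbb ER_t^2\le C\tau^{2\kappa}.$$
Since $U$ is bounded on $\Omega$, Gaussian regression gives $\mathbb E(R_t^2\mid\Omega)\le C\,\mathbb ER_t^2$. Hence $\mathbb E(V_v^2\mid\Omega)\le C\tau^{2\kappa}$ on $I$.

Put $y=C_0\tau^\kappa$. Call $I$ good if $|V|\le y$ on more than half of $I$. For $C_0$ large, Markov's inequality shows that $I$ is good with probability at least $\frac12\mathbb P(\Omega)$.

Place $\lfloor1/\tau\rfloor$ nonoverlapping intervals of length $\tau$ in $[i,i+1]$, and let $M$ be the number of good ones. Then $\mathbb EM\ge c\tau^{\nu(\kappa)}$. By (6) and (7),
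$$\mathbb P(M\ge u)\le Cy^k(u\tau)^{-Q_k}\le Cu^{-Q_k}\tau^{\nu(\kappa)}.$$
Summing over $u\ge1$ gives, for every integer $u_0\ge1$,
$$c\tau^{\nu(\kappa)}\le u_0\,\mathbb P(M\ge1)+Cu_0^{1-Q_k}\tau^{\nu(\kappa)}.$$
A large fixed $u_0$ yields $\mathbb P(M\ge1)\ge c\tau^{\nu(\kappa)}$.

On $\{M\ge1\}$ we have $\xi_i(y^{-1/r}1_{[-y,y]})>z$, where $z=\frac12\tau y^{-1/r}$. By (7), $z$ takes all large values as $\tau\downarrow0$, and $\tau^{\nu(\kappa)}$ is a constant multiple of $z^{-q}$. ∎

### 5.4. Proof of Lemma 4

We use Orey's CLT [14]. The row sums of a centered 1-dependent array are asymptotically normal if their variances converge, the sums of the individual variances are bounded, and Lindeberg's condition holds.

*Step 1: $G$ bounded and continuous.* By Rosenthal's inequality, all moments of $\beta(t)$ are uniformly bounded. With $v=(t-hu)/\varepsilon$,
$$\operatorname{Cov}(\beta(t),\beta(t+hw))=\int\!\!\int_{-1}^1K(u)K(u+w-z/N)\operatorname{Cov}(G(V_v),G(V_{v+z}))\,dz\,du .$$
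By dominated convergence and Mehler's formula, this tends to $\Gamma(w)\Sigma^2(t)$. Orey's theorem shows that $(\beta(t),\beta(t+hw))$ is asymptotically Gaussian. Uniform integrability then gives
$$\operatorname{Var}D_{p,\varepsilon}=\int_0^1\!\!\int_{-2}^2 1_{\{0\le t+hw\le1\}}\operatorname{Cov}(|\beta(t)|^p,|\beta(t+hw)|^p)\,dw\,dt\to\Sigma_p^2 .$$

Let $g$ be bounded and deterministic. Since $G$ is even, the symmetry $W\mapsto-W$ shows that $D_{p,\varepsilon}$ and $\int g\,dW$ are uncorrelated. Cut $[-1,2]$ into intervals of length between $2h$ and $3h$. This writes $\lambda D_{p,\varepsilon}+\int g\,dW$ as a sum of $O(1/h)$ centered 1-dependent terms with fourth moments $O(h^2)$. By Orey's theorem,
$$\mathbb E\big[Ye^{\mathrm i\lambda D_{p,\varepsilon}}\big]\to e^{-\lambda^2\Sigma_p^2/2}\,\mathbb EY$$
for $Y=\exp(\mathrm i\int g\,dW)$. These variables span a dense subspace of $L^1(\mathbb P)$, so we may take $Y=d\mathbb P^{(b)}/d\mathbb P$. This proves the CLT under $\mathbb P^{(b)}$.

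*Step 2: the limiting variances.* Indicate the function used by a subscript. The quantity $\Sigma_G(t)$ is a weighted $\ell^2$ seminorm of the Hermite coefficients. For even bounded continuous $F$, Step 1 gives $\Sigma_F^2(t)=\lim\operatorname{Var}\beta_F(t)\le C\|F\|_*^2$. Apply this to $F_l-F_j$ and let $l\to\infty$. Fatou's lemma gives
$$\sup_t\Sigma_{G-F_j}(t)\le C\|G-F_j\|_*.$$
So $\Sigma_p$ is finite for $G$, and it is the limit of its values for $F_j$.

*Step 3: median centering.* Call a quantity negligible if it tends to zero when first $\varepsilon\to0$ and then $j\to\infty$. Write $R=G-F_j$ and $x=x_\varepsilon$, and decompose
$$\beta=\theta+\eta,\qquad\theta=\beta_{F_j}+\beta_R^{x}.$$
We will use
$$\big||u+v|^p-|u|^p\big|\le C(|v|^p+|v||u|^{p-1}).\tag{12}$$

Since $N^{1-p}x^{2p}=n$, inequality (2) gives $\mathbb E|\beta_R^x(t)|^{2p}\le C(\|R\|_*^{2p}+\ell_\varepsilon(R))$, which is negligible. It also shows that $\limsup_\varepsilon\sup_t\mathbb E|\beta_{F_j}(t)|^{2p}$ is bounded in $j$. By (4), (12) and Hölder's inequality,
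$$h^{-1}\operatorname{Var}\big(\|\theta\|_p^p-\|\beta_{F_j}\|_p^p\big)\quad\text{is negligible.}$$

Outside an event of probability at most $C\ell_\varepsilon(R)$, no relevant $\xi_i(R)$ exceeds $x$, and then $\eta=-e_R^x$. By (3), $|e_R^x|\le C\|R\|_*\sqrt{h\,\ell_\varepsilon(R)}$. By (12), $h^{-1/2}(\Lambda-\|\theta\|_p^p)$ is negligible in probability. Consequently
$$h^{-1/2}\big(\Lambda-\mathbb E\|\theta\|_p^p\big)-D_{p,\varepsilon}(F_j)$$
is negligible in probability under $\mathbb P$, hence also under $\mathbb P^{(b)}$.

By Steps 1 and 2, the $D_{p,\varepsilon}(F_j)$ have centered normal limits whose variances tend to $\Sigma_p^2$. It follows that $h^{-1/2}(\operatorname{med}\Lambda-\mathbb E\|\theta\|_p^p)$ is negligible. This proves the assertion for $D^*_{p,\varepsilon}$.

*Step 4: mean centering.* We may assume that $\ell'=\ell'_\varepsilon(R)\le1$. For $1\le u\le p$, the blocks of $R$ satisfy
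$$\sum_i\mathbb E\big|N^{-1/2}\zeta_i(t)1_{\{\xi_i>x\}}\big|^u\le CN\Big(\frac x{\sqrt N}\Big)^u\frac{\ell'}n=Ch^{1-u/(2p)}\ell'.$$
Hence $\mathbb E|\eta(t)|^u\le Ch^{1-u/(2p)}\ell'$. For $u\le2$ this is the von Bahr–Esseen inequality. For $u>2$ it is Rosenthal's, whose additional term $(h^{1-1/p}\ell')^{u/2}$ is smaller.

Take $u=p$ and $u=2p/(p+1)$. Then (12) and Hölder's inequality give
$$\mathbb E\big|\Lambda-\|\theta\|_p^p\big|\le C\sup_t\Big(\mathbb E|\eta(t)|^p+\|\eta(t)\|_{L^{2p/(p+1)}(\mathbb P)}\|\theta(t)\|_{L^{2p}(\mathbb P)}^{p-1}\Big)\le C\sqrt{h\ell'}.$$
So $\mathbb E\Lambda$ may replace $\mathbb E\|\theta\|_p^p$ in Step 3. ∎

### 5.5. Proof of Lemma 5

Put $d=h(z/(4\sqrt N))^p$. Then $d/\sqrt h=(z/(4x_\varepsilon))^p$ and $h=o(d)$.

*Typical intervals.* Uniformly over intervals $J\subset[0,1]$ of length at most $6h$,
$$\int_J|\beta|^p=O_{\mathbb P}(h).\tag{13}$$
To see this, truncate at $A\sqrt N$. Some block relevant to $J$ exceeds this level with probability at most $CA^{-2}$. For fixed $A$, the right sides of (2) and (3) are bounded.

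*Exceptional intervals.* Let $I\subset[0,1]$ have length $2h$, and put $\Omega_I=\{\int_I|\beta|^p\ge2d\}$. We claim that $\mathbb P(\Omega_I)\ge\mu h/8$ for small $\varepsilon$.

Let $\bar\zeta_i=h^{-1}\int_I\zeta_i(t)\,dt$, so that $0\le\bar\zeta_i\le\xi_i$. Since $\int K=1$, we have $\bar\zeta_i=\xi_i$ on a set $\mathcal I$ of between $N/4$ and $N$ even indices. For $i\in\mathcal I$, let $C_i$ be the event that
$$\sum_{|l-i|\ge2}(\bar\zeta_l-\mathbb E\bar\zeta_l)\ge-z/4\qquad\text{and}\qquad\xi_l\le z\ \text{ for all }l\in\mathcal I\setminus\{i\}.$$
It is independent of $\xi_i$. By Chebyshev's inequality, $\mathbb P(C_i)\ge1-CN/z^2\ge\frac12$.

The events $C_i\cap\{\xi_i>z\}$ are disjoint, and their probabilities sum to at least $\mu h/8$. On each of them,
$$\sqrt N\,h^{-1}\int_I\beta\ge z-z/4-3\|G\|_*\ge z/2.$$
By Jensen's inequality they are contained in $\Omega_I$. This proves the claim.

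*Inserting an exceptional interval.* Choose $M\ge1/(6h)$ intervals $I_1,\dots,I_M$ as above, with disjoint $h$-neighbourhoods. The events $\Omega_{I_j}$ are independent. Pick $j$ uniformly at random, and resample the increments of $W$ in the neighbourhood of $I_j$ from their conditional law given $\Omega_{I_j}$. The new path has density
$$Y=\frac1M\sum_j\frac{1_{\Omega_{I_j}}}{\mathbb P(\Omega_{I_j})},\qquad\text{with}\qquad \mathbb EY^2\le1+\frac8{M\mu h}\le\frac{49}\mu .$$

Resampling changes $\beta$ only on an interval of length $6h$. By (13), the new value of $\Lambda$ is at least the old value plus $2d-o_{\mathbb P}(d)$. Thus the event $\Omega=\{\Lambda\ge\operatorname{med}\Lambda+d\}$ satisfies $\mathbb E[Y1_\Omega]\ge\frac12-o(1)$. By the Cauchy–Schwarz inequality, $\mathbb P(\Omega)\ge(\frac14-o(1))\mu/49$. ∎

### 5.6. Proof of Lemma 6

Here $r_k<r<r_{k+1}$ and $\kappa=k$. Write $\nu=\nu(k)$ and $G=|\cdot|^{-1/r}$. For $F\ge0$ put
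$$\Xi(F)=\tau^{-1}\int_0^LF(\tau^{-k}V_v)\,dv.$$
With $z=\tau^{1-k/r}$ we have $\Xi(G)=z^{-1}\int_0^LG(V_v)\,dv$ and $\tau^\nu=z^{-q}$.

Let $\Psi$ be bounded, Lipschitz and zero on some interval $[0,\eta]$, $\eta>0$. We show that
$$\tau^{-\nu}\,\mathbb E\Psi(\Xi(G))\ \text{ converges, as }\tau\to0,\text{ to a limit proportional to }L.\tag{14}$$
This suffices. With the tail bound of Lemma 2, it implies that the measures $\tau^{-\nu}\mathbb P(\Xi(G)\in\cdot)$ converge weakly away from zero to $L\Pi$, for a measure $\Pi$. At a continuity point $u>0$ of $\Pi$, this gives the lemma with $c_r=u^q\Pi(u,\infty)$. Lemma 3 gives $c_r>0$.

*Reduction to compact support.* For every $u\in(r_k,r_{k+1})$, Lemma 2 and (7) give
$$\mathbb E\,\Xi(F)^{q_\infty(u)}\le C\tau^\nu\|F\|_u^{q_\infty(u)}.\tag{15}$$
Take $u_0<r<u_1$ in this interval. In $L^{u_0}+L^{u_1}$, the function $G$ is a limit of continuous compactly supported functions $F$ with $0\le F\le G$. For $\delta>0$,
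$$|\Psi(\Xi(G))-\Psi(\Xi(F))|\le C\delta1_{\{\Xi(G)>\eta\}}+C1_{\{\Xi(G-F)>\delta\}}.$$
By Lemma 2 and (15), it is enough to prove (14) for such an $F$.

*Reduction to clustered tuples.* Write $\Xi=\Xi(F)$ and $\psi(w)=\Psi(w)/w^k$, a bounded continuous function. Then
$$\mathbb E\Psi(\Xi)=k!\,\tau^{-k}\int_{0<v_1<\dots<v_k<L}\mathbb E\Big[\psi(\Xi)\prod_jF(\tau^{-k}V_{v_j})\Big]dv_1\cdots dv_k.\tag{16}$$
Tuples with a gap smaller than $\delta\tau$ contribute at most
$$C\delta\,\mathbb E\big[\Xi^{k-1}|\psi(\Xi)|\big]\le C\delta\,\mathbb P(\Xi>\eta)\le C\delta\tau^\nu.$$
Among the others, those with a gap larger than $A\tau$ contribute at most $C_\delta A^{1-k/2}\tau^\nu$, by (5). So we may fix $\delta,A$ and consider only $v_j=v+\tau t_j$, where $t_1=0$ and the gaps of $(t_j)$ lie in $[\delta,A]$.

*The limit.* Condition on $V_{v_j}=\tau^kw_j$, with $w_j\in\operatorname{supp}F$. This amounts to prescribing values of size $O(\tau)$ for the divided differences
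$$\Delta=(V[v_1],V[v_1,v_2],\dots,V[v_1,\dots,v_k]).$$
The density of $(V_{v_j})$ is that of $\Delta$ divided by $\prod_{j<l}(v_l-v_j)$. In the variables $(v,t,w)$, the power of $\tau$ in (16) is therefore
$$-k+(k-1)+k^2-k(k-1)/2=\nu .$$
The paths of $V$ are smooth, and $\Delta$ converges to the nondegenerate vector $(V_v^{(j)}/j!)_{j<k}$. Its density at the prescribed point thus converges boundedly to a constant.

Realize the conditioned process $V^\tau$ by Gaussian regression. Almost surely it converges in $C^{k+1}[0,L]$ to the process $\widetilde V$ conditioned on $V_v=\dots=V_v^{(k-1)}=0$. The variable $a=\widetilde V_v^{(k)}/k!$ is almost surely nonzero.

For $u\ne v$ the variance of $\widetilde V_u$ is positive, because $f(u-\cdot)$ and the $f^{(j)}(v-\cdot)$ are linearly independent. Bulinskaya's lemma [2, Prop. 1.20] states that a $C^1$ process with locally bounded marginal densities has almost surely no multiple zeros. Hence the zeros of $\widetilde V$ other than $v$ are simple. Outside any fixed neighbourhood of $v$, the contribution to $\Xi$ is then almost surely $O(\tau^{k-1})$.

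Near $v$, let $P$ be the polynomial of degree less than $k$ with $P(t_j)=w_j$. Newton's interpolation formula gives
$$\tau^{-k}V^\tau_{v+\tau y}=P(y)+V^\tau[v_1,\dots,v_k,v+\tau y]\prod_j(y-t_j).$$
For fixed $y$ the divided difference tends to $a$. For small $\tau$, its modulus is at least $|a|/2$ whenever $v+\tau y$ lies in a sufficiently small random neighbourhood of $v$. In that neighbourhood, only a bounded set of $y$ contributes to $\Xi$. Thus, for $0<v<L$, almost surely
$$\Xi\to\int_{\mathbb R}F\Big(P(y)+a\prod_j(y-t_j)\Big)dy .$$
By stationarity, the law of this limit depends on neither $v$ nor $L$. Dominated convergence on the bounded set of $(v,t,w)$ gives a limit proportional to $L$. Letting $A\to\infty$ and then $\delta\to0$ proves (14). ∎
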